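\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}{Definition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hH}{\hat{\mathcal{H}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Molecular Hypergraph Grammar of Optimal Size\\
with a Guarantee on Unseen Molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular hypergraph grammar~(MHG) is inferred from examples and determines which molecules a generative model can reach.
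Kajino proved that the inferred grammar reproduces the examples and respects valence.
This leaves two questions: (i)~which unseen molecules are covered, and (ii)~how large the grammar has to be.
This paper answers both under a stronger notion of validity.
For any fixed radius $r$, we infer an MHG that generates only connected simple graphs whose radius-$r$ atom environments all occur in the examples.
It generates \emph{every} such graph that has treewidth at most $k$ and ring systems of treewidth at most $w$.
The grammar has $C_w\log k$ rules and size $C_wk$, where $C_w=2^{2^{O(w\log w)}}$, whereas the generic construction is at least exponential in $k$.
We prove that the factors $\log k$ and $k$ and the doubly exponential form of $C_w$ are all necessary.
For every distribution of molecules, the expected coverage after $N$ examples is within $2/(N+1)$ of the best that any generator with the same validity guarantee can attain.
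\end{abstract}

\section{Introduction}
Grammar-based molecular optimization searches for a good molecule in the language $\cL$ of a grammar inferred from a training set $\hH$.
The main theorem of \citet[Theorem~2]{kajino}, who introduced the molecular hypergraph grammar~(MHG) for this purpose, states that
\begin{align}\label{eq:old}
\hH\subseteq\cL\subseteq\cH,
\end{align}
where $\cH$ is the set of all hypergraphs that satisfy the valence conditions.

Both inclusions leave room for improvement.
The left one is satisfied by a grammar that memorizes $\hH$, although the purpose is to find new molecules.
\citet[Appendix~D]{kajino} measures coverage on test data and notes the lack of a theoretical guarantee.
The right one does not exclude disconnected graphs, parallel bonds, or functional groups and small rings unlike anything in the data.
Later inference methods \citep{guo,huang} perform better empirically, but to our knowledge their guarantees remain of the form~\eqref{eq:old}.

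A natural target is the set $\cM(\hH)$ of molecules in which the surroundings of every atom, up to a radius $r$, have been observed in $\hH$.
An MHG cannot in general generate all of this set, because its language has bounded treewidth.
The members of treewidth at most $k$ can be generated with the help of the filtering theorem \citep{ce}.
However, the non-terminals of that construction record how a boundary of about $k$ atoms is connected, so there are at least exponentially many of them.

We show that logarithmically many suffice.
Let $\cM_{k,w}(\hH)$ consist of the members of $\cM(\hH)$ that have treewidth at most $k$ and ring systems of treewidth at most $w$.
Theorem~\ref{thm:main} replaces Eq.~\eqref{eq:old} with
\begin{align}\label{eq:new}
\hH\subseteq\cM_{k,w}(\hH)\subseteq\cL\subseteq\cM(\hH)\subseteq\cH,
\end{align}
using $O(\log k)$ rules of total size $O(k)$ for fixed $r$ and $w$, however large $\hH$ is.
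A distribution-free coverage bound follows~(Theorem~\ref{thm:cover}).
Theorem~\ref{thm:lower} gives matching lower bounds.
In particular, $\Omega(\log k)$ rules and size $\Omega(k)$ can be necessary for Eq.~\eqref{eq:old} alone.

The main technical device is a \emph{batched grammar}, which performs an operation only on $s$ places at once, where $s$ is a power of two.
The number of open bonds of each kind is then a bounded multiple of $s$, so each $s$ needs only a constant number of non-terminals.
A tree contraction argument shows that every target molecule can be scheduled in such batches while connectivity is certified.
To control environments, we cut a molecule into bounded pieces so that each short ring meets at most two of them.

\section{Preliminaries}
We fix finite sets of atom labels and bond labels.
Each atom label prescribes a degree in $\{1,\dots,\Delta\}$.
Charges and stereochemical tags are treated as parts of the labels.
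A \emph{molecule} is a connected simple labeled graph in which every atom has its prescribed degree.
We write $\tw(G)$ for treewidth, $\partial X$ for the set of edges leaving a vertex set $X$, and $[n]=\{1,\dots,n\}$.

Following \citet{kajino}, we identify a molecule with the hypergraph whose hyperedges are its atoms and whose nodes are its bonds.
The set $\cH$ consists of the labeled hypergraphs in which each node lies in exactly two hyperedges and each hyperedge has its prescribed cardinality.

\begin{deff}[\citealp{dkh}]
In a \emph{hyperedge replacement grammar}~(HRG), every non-terminal $A$ has a type, which is a sequence of node labels.
A hyperedge labeled $A$ is attached to a sequence of distinct nodes with these labels.
A rule $A\to R$ specifies a hypergraph $R$ and a sequence of distinct external nodes of $R$ with these labels.
It replaces such a hyperedge by a copy of $R$, identifying the two sequences.
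The language consists of the terminal hypergraphs derivable from a starting symbol $S$ of empty type.
An \emph{MHG} is an HRG whose language is contained in $\cH$.
\end{deff}

The \emph{size} of an HRG is the total number of nodes, hyperedges, and incidences in its right-hand sides.
A \emph{parse sequence} lists the rules of a parse tree in preorder.
Distinct nodes of a rule stay distinct in the derived hypergraph, and parse subtrees rooted at the same non-terminal can be exchanged.

\section{Atom Environment and Ring Width}
This section defines the sets in Eq.~\eqref{eq:new}.
Fix a radius $r\ge0$ and let $\ell=2r+1$.
Asymptotic notation hides constants that depend only on $r$ and the label sets.

\begin{deff}
The \emph{environment} of an atom $v$ of $G$ is the isomorphism type of the labeled subgraph induced by the atoms within distance $r$ of $v$.
It is rooted at $v$, and each of its atoms also records the multiset of the labels of all its bonds in $G$.
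Let $\cE(\hH)$ be the set of environments that occur in $\hH$, and $\cM(\hH)$ be the set of molecules all of whose environments lie in $\cE(\hH)$.
\end{deff}

For $r=0$, an environment is an atom with its bond labels, and so it determines the valence.
For larger $r$, a substructure of radius at most $r$ that is absent from $\hH$ is absent from all of $\cM(\hH)$.

\begin{deff}
A cycle is \emph{short} if its length is at most $\ell$.
Let $G^\circ$ be the spanning subgraph of $G$ formed by the bonds on short cycles.
Its non-trivial components are the \emph{ring systems} of $G$, and $\tw(G^\circ)$ is the \emph{ring width} of $G$.
Let $\cM_{k,w}(\hH)$ be the set of members of $\cM(\hH)$ with treewidth at most $k$ and ring width at most $w$.
\end{deff}

Neither parameter bounds the size of a molecule or of a ring system.
Acenes of any length have ring width at most two, and connecting them by long linkers raises the treewidth without raising the ring width.
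For $r=0$ the ring width is always zero.

\section{Batched Hypergraph Grammar}\label{sec:batch}
We first describe our grammar for abstract building blocks called tiles.
Section~\ref{sec:infer} will choose the tiles.

\subsection{Tiles, Tokens, and Moves}
Let $\Lambda$ be a set of $b$ port labels, arranged in complementary pairs $\lambda,\bar\lambda$.
Let $\cT$ be a finite non-empty set of \emph{tiles}, each with a list of at most $d$ ports labeled in $\Lambda$.

\begin{deff}
A \emph{partial assembly} is a finite non-empty collection of copies of tiles in which some disjoint pairs of ports are joined.
Joined ports must have complementary labels and belong to different copies.
The other ports are \emph{open}.
An \emph{assembly} is a connected partial assembly with no open port.
\end{deff}

We regard a partial assembly as a multigraph on its copies.
We also regard it as a hypergraph with one hyperedge for each copy and one node, labeled $\{\lambda,\bar\lambda\}$, for each open port or joined pair.

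The grammar groups the open ports into \emph{tokens}.
A \emph{stub} and a \emph{cap} each hold one port, and a \emph{link} holds an ordered pair of ports.
Caps and links will represent pieces of a spanning tree, and stubs the remaining edges.
The \emph{kind} of a token tells whether it is a stub, cap, or link, and gives its port labels.
There are $\kappa=2b+b^2$ kinds.

A \emph{move} adds a copy of a specified tile and takes one of the following actions at each of its ports:
\begin{enumerate}
\item join it to a stub with the complementary label;
\item join it to a cap with the complementary label;
\item join it to a specified end, with the complementary label, of a link of a specified kind, and declare the other end a \emph{survivor};
\item leave it open and declare it a survivor;
\item leave it open as a new stub.
\end{enumerate}
Different ports use different tokens, and those tokens are consumed.
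A move is \emph{ordinary} if it has one or two survivors.
These form a new cap or link, in the order of the ports of the tile.
A move is \emph{final} if it takes only actions 1 and 2.
No other moves are used.
Let $\mathrm{in}(m),\mathrm{out}(m)\in\bbN^\kappa$ count the tokens that a move $m$ consumes and creates.
We set
\begin{align}\label{eq:const}
\mu=|\cT|(2b+4)^d,\qquad D=2\mu(d+3)+d,\qquad B=d(2D+1).
\end{align}
There are at most $\mu$ moves.

\subsection{Production Rules}
Let $K$ be a power of two.
The batched grammar $\Gamma(\cT,K)$ has a non-terminal $A_{s,x}$ for each \emph{scale} $s\in\{1,2,4,\dots,K\}$ and each $x\in\bbN^\kappa$ with $1\le\|x\|_1\le B$.
It stands for a partial assembly with exactly $sx_j$ tokens of kind $j$.
Its attachment nodes are the ports of these tokens, listed kind by kind and token by token.
On a right-hand side, $A_{s,0}$ means that the hyperedge is omitted.
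Each rule below is included whenever the non-terminals it uses exist.

\begin{description}
\item[Batch.] For an ordinary move $m$ and $x\ge\mathrm{in}(m)$, replace $A_{s,\,x-\mathrm{in}(m)+\mathrm{out}(m)}$ by $A_{s,x}$ and $s$ new copies of the tile of $m$.
The copies perform $m$ on disjoint sets of tokens of $A_{s,x}$.
We fix one choice of their positions and one order of the resulting tokens.
\item[Union.] Replace $A_{K,x+y}$ by the disjoint union of $A_{K,x}$ and $A_{K,y}$, where $x,y\ne0$.
\item[Halving.] Replace $A_{s/2,\,2x}$ by $A_{s,x}$ on the same nodes.
\item[Shuffle.] Divide the tokens of one kind into blocks of $s$ consecutive tokens.
A \emph{window} consists of any one or two of these blocks, so its positions can be numbered $0,\dots,2^j-1$.
For each window with $j\ge1$, three rules replace $A_{s,x}$ by $A_{s,x}$ with the window permuted.
They respectively rotate it by one position, exchange positions $0$ and $1$, and cyclically shift the $j$ binary digits of every position.
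\item[Start.] For a final move $m$, replace $S$ by $A_{1,\mathrm{in}(m)}$ and one copy of a tile performing $m$.
\end{description}

\section{MHG Inference Algorithm}\label{sec:infer}
We explain why the existing algorithm has no distribution-free coverage guarantee, and then present ours.

\subsection{Existing MHG Inference Algorithm}
\citet{kajino} extracts one rule from each node of a tree decomposition, following \citet{aguinaga}.
For a ring of $n$ identical divalent atoms, the decomposition in his Section~5.2 is a star whose center holds all the bonds and whose leaves each hold one atom.
The rule of the center creates $n$ bonds if it is a starting rule and $n-2$ otherwise.
For a leaf, these numbers are $2$ and $0$.
After training on such rings, every generated ring therefore has size $2+\sum_i(n_i-2)$, where each $n_i$ is a training size.

Draw $N$ training sizes uniformly from $\{m+2,\dots,2m+1\}$, where $m\ge2r$.
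A sum with two or more terms exceeds this range, so the grammar covers at most a fraction $N/m$ of the distribution.
This is arbitrarily small, although all the rings have treewidth two and share a single environment.
A grammar satisfying Eq.~\eqref{eq:new} covers all of them after one example.

\subsection{Our MHG Inference Algorithm}
The algorithm receives upper bounds $k,w\ge2$ on the treewidth and ring width of the training molecules.
They need not be tight.
Let
\[
c=24(w+1)(\Delta+1)^{2r},\qquad d=c\Delta,\qquad M=(\Delta+1)^{\ell}+c(d+1)^2 .
\]

\noindent\textbf{Names and Views.}
We give atoms auxiliary \emph{names} in $[M]$, which will not appear in the output.
A naming of a simple graph is \emph{faithful} if distinct atoms at distance at most $\max(2,\ell)$ have distinct names.
The \emph{trace} of a walk lists the names and labels of its atoms and the labels of its bonds.
The \emph{view} of $v$ is the set of traces of the walks of length at most $\ell$ that start at $v$.
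It has at most $(\Delta+1)^\ell$ elements.

Under a faithful naming, the environment of $v$ can be \emph{read} from its view as follows.
The atoms of the radius-$r$ ball correspond bijectively to the last names of the traces of length at most $r$.
The one-step extensions of such a trace list the bonds of its last atom.
The far end of one of these bonds is within distance $2r+1$ of every atom of the ball, so it lies in the ball exactly when its name is one of the names of the ball.

\medskip\noindent\textbf{Admissible Patches.}
Our tiles are small graphs whose atoms carry claimed views.

\begin{deff}\label{def:patch}
A \emph{patch} is a simple labeled graph $J$ of maximum degree at most $\Delta$ whose vertices are distinct names.
They are partitioned into a \emph{core} $P_0$ and at most $d$ further parts $P_1,P_2,\dots$, each of the parts having between $1$ and $c$ vertices.
Every further part has an edge to the core, and no edge joins two further parts.
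Each vertex $a$ carries a set $\view(a)$ of at most $(\Delta+1)^\ell$ traces of length at most $\ell$.
The patch is \emph{admissible} if its core lies in one component of $J$ and every $a\in P_0$ satisfies the following.
\begin{enumerate}
\item (Consistency) $\view(a)$ consists of the trace of the trivial walk at $a$ and, for each edge $aa'$ of $J$, all the traces of length less than $\ell$ in $\view(a')$, prefixed by $a$ and that edge.
\item (Closure) If a trace in $\view(a)$ has length at least three and its names are distinct except that the last equals the first, then it is the trace of a cycle of $J$.
\item (Observation) Reading $\view(a)$ as above succeeds and gives a member of $\cE(\hH)$.
\end{enumerate}
\end{deff}

As a tile, $J$ has one port for each $i\ge1$.
Its label is $(F,P_0,P_i)$, where $F=J[P_0\cup P_i]$ includes names, labels, and claimed views.
The complementary label is $(F,P_i,P_0)$.
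The \emph{bonds of the port} are the edges of $F$ between $P_0$ and $P_i$, in an order fixed for the complementary pair.
An assembly $Q$ of patches defines a labeled multigraph $G(Q)$: take the disjoint union of the cores, and insert the bonds of each joined pair of ports.

Algorithm~\ref{alg:main} gives the whole procedure.
Its last step commutes with hyperedge replacement, so its output generates exactly the graphs $G(Q)$ with $Q$ generated by $\Gamma(\cT,K)$.

\begin{algorithm}[t]
\caption{MHG Inference}\label{alg:main}
\textbf{In:} Molecules $\hH$, width bounds $k$ and $w$.
\begin{algorithmic}[1]
\STATE Collect $\cE(\hH)$ and list the set $\cT$ of all admissible patches.
\STATE Let $K$ be the least power of two with $K\ge(k+1)(\Delta+1)^{r+1}$, and build $\Gamma(\cT,K)$.
\STATE In every rule, replace each node by the list of the bonds of its port, and each tile by the atoms and inner bonds of its core. Attach each atom to its bonds, and erase names and views.
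\end{algorithmic}
\textbf{return} the resulting grammar.
\end{algorithm}

\medskip\noindent\textbf{Theoretical Result.}
The following is our main theorem.
Appendix~\ref{sec:proofs} proves it and the other two theorems.

\begin{thm}\label{thm:main}
Let $k,w\ge2$, and let $\hH$ be a finite non-empty set of molecules of treewidth at most $k$ and ring width at most $w$.
The language $\cL$ of the output of Algorithm~\ref{alg:main} satisfies
\[
\hH\subseteq\cM_{k,w}(\hH)\subseteq\cL\subseteq\cM(\hH)\subseteq\cH .
\]
Moreover, there is $C_w=2^{2^{O(w\log w)}}$, independent of $k$ and $\hH$, such that:
\begin{enumerate}
\item The grammar has size at most $C_wk$. It has at most $C_w\log k$ rules, and at most $C_w$ for each non-terminal.
\item Each member of $\cM_{k,w}(\hH)$ with $n$ atoms has a parse sequence of length at most $C_wn\log k$.
\item The running time is $O(\|\hH\|)+C_wk$, where $\|\hH\|$ is the total number of training atoms.
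\end{enumerate}
\end{thm}

For $r=0$, we may always take $w=2$ and let $k$ be the number of atoms of the largest training molecule.
In this case, which already strengthens both sides of Eq.~\eqref{eq:old}, the algorithm runs in linear time with no assumption on width.

\section{Application to Molecular Optimization}
Our output is an ordinary MHG, so it can serve as the search space of a grammar-based decoder.
This section bounds what the search space misses and shows how to constrain it further.

\subsection{Coverage Rate}
Let $\hH$ consist of $N$ independent draws from a distribution $\cD$ on molecules, and define
\[
\err=\Pr_{G\sim\cD}[G\notin\cL],\qquad \err^\star=\Pr_{G\sim\cD}[G\notin\cM(\hH)].
\]
Any generator that avoids unobserved environments, whether or not it is a grammar, misses mass at least $\err^\star$.

\begin{thm}\label{thm:cover}
Let $t$ be the number of environments that occur in the support of $\cD$.
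Run Algorithm~\ref{alg:main} with any upper bounds $k,w\ge2$ on the widths in the sample, which may depend on the sample.
Then
\[
\bbE[\err]\le\bbE[\err^\star]+\frac{2}{N+1}\le\frac{t+2}{N+1}.
\]
For $0<\delta<1$, we also have $\err\le(t+3\ln(3/\delta))/N$ with probability at least $1-\delta$.
\end{thm}

The sizes and widths of the molecules in the support of $\cD$ may be unbounded.

\subsection{Design Constraints}
A user may require a scaffold, forbid a substructure, or limit the number of hydrogen-bond donors.
These are first-order properties of the labeled graph.

\begin{cor}
Let $\varphi$ be a first-order sentence, and let $r$ be sufficiently large in terms of $\varphi$.
The grammar of Theorem~\ref{thm:main} can be modified to generate exactly the members of $\cL$ that satisfy $\varphi$.
Its size and number of rules grow by a factor independent of $k$, $w$, and $\hH$.
\end{cor}
\begin{proof}
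By Hanf's theorem in the form of \citet{fsv}, there is a threshold $\theta$ such that, on graphs of degree at most $\Delta$, the truth of $\varphi$ depends only on the numbers of occurrences of the environments, each truncated at $\theta$.
By Lemma~\ref{lem:sound} below, the tiles of a rule determine the final environments of the atoms it creates.
Annotate each non-terminal other than $S$ with the truncated counts for the atoms it derives, and keep the starting rules whose totals satisfy $\varphi$.
A right-hand side has at most two non-terminals, so every rule has a bounded number of annotated versions.
\end{proof}

\section{Related Work}
There are two main approaches to generating molecules that are valid by construction.
One infers a graph grammar from data \citep{kajino,guo,huang}.
The rules are cut out of the training molecules, which gives reconstruction and correct valence.
\citet{huang} observe experimentally that their rule sets approach saturation.
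The other approach uses a formalism that is not a context-free graph grammar, such as SELFIES \citep{selfies}.
SELFIES is not restricted in treewidth, but it does not confine its output to observed environments.

Learning a language from the local patterns of its examples is classical for strings \citep{gv}.
In geometric modeling, \citet{merrell} infers a graph grammar for the shapes that are locally similar to an example.
Our target $\cM(\hH)$ follows this idea, and our assemblies are close to the bonding grammars of \citet{bonding}.
Neither of these graph formalisms is restricted to hyperedge replacement.
For clause systems related to HRGs, \citet{shoudai23} prove PAC learnability, and \citet{shoudai26} prove identification in the limit from positive data and membership queries.
They learn an unknown target grammar, but they fix the rank of the non-terminals.
In the latter work, the rank appears in the exponent of the running time.

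The closest result to Theorem~\ref{thm:main} is Courcelle's filtering theorem \citep{ce}, by which HRG languages are effectively closed under intersection with monadic second-order properties.
It already implies that \emph{some} grammar satisfies Eq.~\eqref{eq:new}.
Our contribution is a grammar of size linear in $k$, together with the matching lower bounds.
Given Eq.~\eqref{eq:new}, Theorem~\ref{thm:cover} is a standard leave-one-out and union bound argument \citep[cf.][]{hlw}.

Our proofs borrow several tools.
Caps and links adapt the rake and compress operations of \citet{mr}.
Views come from the theory of anonymous networks \citep{angluin,yk}.
The shuffle rules simulate the network of \citet{benes}, and the patches are obtained from tree-partitions \citep{do,wood}.

\section{Optimality Studies}
We ask four questions about the bounds above.
\textbf{(Q1)}~Can the grammar be smaller as a function of $k$?
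\textbf{(Q2)}~Can the parse sequences be shorter when each non-terminal has a bounded number of rules?
\textbf{(Q3)}~Can the excess error be $o(1/N)$?
\textbf{(Q4)}~Can $C_w$ be substantially smaller?
The four parts of Theorem~\ref{thm:lower} answer them in the negative.

\begin{thm}\label{thm:lower}
There are fixed label sets for which the following hold.
In parts 1--3, $r$ is arbitrary.
\begin{enumerate}
\item For every large $k$, there is a training set $\hH$ of treewidth at most $k$ and ring width zero such that every HRG whose language contains $\hH$ has $\Omega(\log k)$ rules and size $\Omega(k)$.
\item For this $\hH$ and infinitely many $n$, the set $\cM_{k,0}(\hH)$ has $2^{\Omega(n\log k)}$ members with $n$ atoms.
\item For every $N$ and every deterministic algorithm that infers an HRG, there is a distribution with $\err^\star=0$ and $\bbE[\err]\ge1/(e(N+1))$.
\item Let $r=1$. There is a fixed training set $\hH$ such that, for every even $u\ge4$, $w=8u$, and $k=8u\cdot u!$, every HRG with $\cM_{k,w}(\hH)\subseteq\cL\subseteq\cM(\hH)$ has size at least $2^{u!}-1$.
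Hence a size bound $f(w)k^{O(1)}$ in Theorem~\ref{thm:main} requires $f(w)\ge2^{2^{\Omega(w\log w)}}$.
\end{enumerate}
\end{thm}

\section{Conclusion and Future Work}
We have shown that an inferred MHG can preserve all atom environments of a given radius and cover every molecule of bounded width built from them.
For fixed ring width, this costs only a constant factor more than is needed, in the worst case, to reproduce the training set.

These results are asymptotic, and we report no experiments.
The constant $C_w$ is very large even for small $r$ and $w$, and the gain over filtering concerns the regime where $k$ is large compared with $w$.
One direction for future work is to select few tiles and moves from the data while keeping a coverage guarantee.
Another is to handle global constraints beyond connectivity, such as planarity.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
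The theorem rests on three lemmata.
The first concerns the batched grammar for an arbitrary tile set.
The other two translate between molecules and assemblies of patches.

\begin{lemma}\label{lem:batch}
The grammar $\Gamma(\cT,K)$ generates only assemblies, and it generates every assembly that is a simple graph of treewidth less than $K$.
For some $C=(B+1)^{O(\kappa)}$, it has size at most $CK$, at most $C\log(2K)$ rules, and at most $C$ rules for each non-terminal.
A simple assembly of treewidth less than $K$ with $n$ copies has a parse sequence of length at most $Cn\log(2K)$.
\end{lemma}

\begin{lemma}\label{lem:sound}
If $Q$ is an assembly of admissible patches, then $G(Q)\in\cM(\hH)$, and the environment of each atom is the one read from its claimed view.
\end{lemma}

\begin{lemma}\label{lem:complete}
Every $G\in\cM_{k,w}(\hH)$ equals $G(Q)$ for a simple assembly $Q$ of admissible patches with $\tw(Q)<(k+1)(\Delta+1)^{r+1}$.
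\end{lemma}

Together they give $\cM_{k,w}(\hH)\subseteq\cL\subseteq\cM(\hH)$.
The two outer inclusions hold by definition.

For the bounds, note that $c,d=O(w)$, $M=O(w^3)$, and $K=O(k)$.
A vertex of a patch, with its part, edges, and claimed view, is described by $O(\log w)$ bits.
A port label has at most $2c$ vertices, and a patch has at most $c(d+1)$.
Thus $b=2^{O(w\log w)}$, and there are $2^{O(w^2\log w)}$ patches to examine.
By Eq.~\eqref{eq:const}, $\log B=O(w^2\log w)$, and so $(B+1)^{O(\kappa)}=2^{2^{O(w\log w)}}$.
The last step of Algorithm~\ref{alg:main} multiplies the size by $O(w)$.
Each training environment is computed in constant time, and each rule is written in time linear in its size.
It remains to prove the lemmata.

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
We read parse trees from the leaves upward.

\paragraph{Size.}
There are $\log_2(2K)$ scales, each with at most $(B+1)^\kappa$ non-terminals.
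A non-terminal has at most $\mu\le B$ batch rules, $(B+1)^\kappa$ union rules, one halving rule, and $3\kappa B^2$ shuffle rules.
There are at most $\mu$ starting rules.
A rule at scale $s$ has size $O(Bs)$, and the scales sum to less than $2K$.

\paragraph{Only assemblies are generated.}
Every join connects a new copy to an older one through complementary ports.
Hence $A_{s,x}$ derives only partial assemblies whose open ports are those of its tokens.
We claim that, in each of them, the two ports of every link lie in one component, and every component contains a cap or a link.

Union, halving, and shuffle rules preserve this property.
In a batch rule, the survivors of a new copy lie in the component of that copy, because the two ends of a consumed link were already connected.
An old component either keeps a cap or link, or is joined to a new copy.
This proves the claim.
In a starting rule there is no link, and all the stubs and caps are joined to one new copy.
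The result is connected and has no open port.

\paragraph{Tokens can be reordered.}
Every permutation of $\{0,1\}^j$ is a product of $2j-1$ stages, each of which chooses a digit and exchanges some of the pairs that differ only in that digit \citep{benes}.
A stage for the last digit is performed by rotating a window through a full turn and exchanging the chosen pairs as they reach positions $0$ and $1$.
Any other digit is handled with $j$ additional digit shifts.
So every permutation of a window takes $O(s\log(2s))$ shuffle rules.

Every permutation of the tokens of one kind is a product of at most $B^2$ window permutations.
Indeed, we can fill the blocks in order, pairing the current block with each later block to fetch its tokens, and finally permute the last block.
Therefore, the tokens can be reordered arbitrarily within their kinds by $O(\kappa B^2s\log(2s))$ rules.

\paragraph{Tame sets.}
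Now let $Q$ be a simple assembly with vertex set $V$ and $\tw(Q)<K$.
Fix a spanning tree $Y$ of $Q$.
Call $X\subsetneq V$ \emph{tame} if each component of $Y[X]$ is left by at most two edges of $Y$.
It is left by at least one, since $X\ne V$.
We give the partial assembly $Q[X]$ a cap or link for each such component, holding the ports of these edges, and a stub for each edge of $\partial X$ outside $Y$.
Call $X$ \emph{$s$-derivable} if it is empty, or if it is tame and $Q[X]$ with these tokens, in some order and with some orientation of the links, is derived from some $A_{s,x}$.

For tame $X$, contract each component of $Y[X]$ into one of its neighbors in $Y$.
This gives a tree $Y_X$ on $V\setminus X$, in which caps have disappeared and links have become edges.
Call a vertex \emph{ready} if its degree in $Y_X$ is one or two.

Adding a ready vertex $v$ to $X$ is an ordinary move.
Its edges outside $Y$ take action~1 if they lead into $X$ and action~5 otherwise.
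Its edges in $Y$ take action~2 or~3 if they lead into $X$ and action~4 otherwise.
The tokens used are distinct because $Y$ is acyclic, and the survivors correspond to the edges of $Y_X$ at $v$.

Suppose that $s$ ready vertices have the same move and are pairwise non-adjacent in both $Q$ and $Y_X$.
Then they use disjoint sets of tokens, and no new stub or survivor of one leads to another.
Adding all of them gives a tame set whose tokens are exactly those produced by the $s$ moves.
If $X$ is $s$-derivable, reordering and one batch rule show that the new set is also $s$-derivable, provided that it has at most $Bs$ tokens.

\paragraph{Finding batches.}
Consider a scale $s$, a set $U\subseteq V$, and a tame set $X\subseteq U$ such that
\begin{align}\label{eq:inv}
|\partial U|\le ds,\qquad |U\setminus X|\le2Ds .
\end{align}
Then $X$ has at most $|\partial X|\le ds+2dDs=Bs$ tokens.
We claim that if $X$ is $s$-derivable, it extends to an $s$-derivable set $X'\subseteq U$ with $|U\setminus X'|<Ds$.

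Let $W=U\setminus X$, and suppose that $|W|\ge Ds$.
The edges of $Y_X$ between $W$ and $V\setminus U$ correspond to edge-disjoint paths of $Y$, each containing an edge of $\partial U$.
There are thus at most $ds$ of them.
As $Y_X$ is a tree, the degrees of the vertices of $W$ in $Y_X$ sum to at most $2|W|+ds$.
All these degrees are positive.
If $\rho$ vertices of $W$ are ready, then $\rho+3(|W|-\rho)\le2|W|+ds$, which gives
\[
\rho\ge(|W|-ds)/2\ge\mu(d+3)s .
\]
At least $(d+3)s$ of them have the same move.
Each has at most $d+2$ neighbors in $Q$ and $Y_X$ together, so we can greedily choose $s$ that are pairwise non-adjacent in both.
Adding them preserves Eq.~\eqref{eq:inv}, and hence the bound on tokens.
Repeating this step proves the claim.

\paragraph{The schedule.}
Take a nice tree decomposition of $Q$, with bags of size at most $K$ and empty root and leaf bags.
Thus each inner node introduces a vertex, forgets a vertex, or joins two children with the same bag.
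For a node $z$, let $U_z$ consist of the vertices that occur in bags below $z$ but not in the bag of $z$.
Their other neighbors all lie in that bag, so $|\partial U_z|\le dK$.

We construct $K$-derivable sets $X_z\subseteq U_z$ with $|U_z\setminus X_z|<DK$.
At a leaf, take the empty set.
At a node with one child, $U_z$ gains at most one vertex, and we apply the claim to the set of the child.
At a join node, $U_z$ is the disjoint union of $U_{z_1}$ and $U_{z_2}$, and no edge runs between these sets.
If $X_{z_1}$ and $X_{z_2}$ are both non-empty, their union is disconnected and so differs from $V$.
It is tame and satisfies Eq.~\eqref{eq:inv}, so a union rule derives it.
If one of them is empty, no rule is needed.
In both cases we then apply the claim to the union.

At the root, $U=V$ and $\partial U=\emptyset$.
If $X$ is $s$-derivable with $s>1$ and $|V\setminus X|<Ds$, then Eq.~\eqref{eq:inv} holds at scale $s/2$.
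We apply a halving rule, unless $X$ is empty, and then the claim at scale $s/2$.
Eventually $s=1$ and $|V\setminus X|<D$.
We now add leaves of $Y_X$ one at a time until a single vertex $v$ remains.
Every component of $Y-v$ gives a cap, and every open port leads to $v$.
A starting rule therefore completes $Q$.

A batch at scale $s$ adds $s$ copies and costs $O(\kappa B^2s\log(2K))$ rules, including the reordering.
There are no more unions than batches, and at most $\log_2K$ halvings.
This bounds the length of the parse sequence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Consider a copy of a patch $J$ in $Q$.
Map its core to its own atoms in $G(Q)$, and each $P_i$ to the core of the copy joined at port $i$.
Since joined labels are complementary, this embeds $J$ in $G(Q)$ and preserves names, labels, and claimed views.
The bonds of $G(Q)$ at a core atom correspond bijectively to its edges in $J$.
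Hence $G(Q)$ is simple, and distinct atoms at distance at most two have distinct names.
In particular, a walk is determined by its first atom and its sequence of names.

Each core lies in one component of its patch, and thus in one component of $G(Q)$.
Since $Q$ is connected and every port has a bond, $G(Q)$ is connected.

By consistency and induction on the length of a trace, the claimed view of every atom is its true view.
Suppose that the naming is not faithful.
Among all pairs of distinct atoms with the same name, choose a closest pair $v,v'$ and a shortest path between them.
Its length is between $3$ and $\ell$, and by minimality no other name repeats on it.
By closure, its trace is that of a cycle in the patch whose core contains $v$.
The image of this cycle is a walk from $v$ to $v$ with the same names as the path.
The two walks coincide, which contradicts $v\ne v'$.

The naming is therefore faithful, and reading a view gives the true environment.
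By the observation condition, every environment lies in $\cE(\hH)$.
In particular, every atom has its prescribed degree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
We use two facts.
First, a graph of treewidth at most $p\ge3$ and maximum degree at most $q\ge1$ has a vertex partition into parts of size at most $24pq$ whose quotient graph is a forest \citep{do,wood}.
Second, let $F$ have maximum degree at most $\Delta$, and let $F^j$ join its distinct vertices at distance at most $j$.
Then
\begin{align}\label{eq:power}
\tw(F^j)+1\le(\tw(F)+1)(\Delta+1)^j .
\end{align}
To see this, replace each bag by its radius-$j$ neighborhood.
The bags containing a given vertex still form a subtree, because balls are connected.

Let $G^+$ join two distinct atoms of $G$ if they lie on a common short cycle.
It is a subgraph of $(G^\circ)^r$.
By the two facts, it has a partition into parts of size at most $c$ whose quotient is a forest.
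A short cycle is a clique of $G^+$, so it meets at most two parts.
Split every part into the components it induces in $G^+$.
A short cycle still meets at most two parts, since its intersection with an old part is a clique.

Let $Q$ be the simple quotient graph of $G$ under this partition.
It is connected and has maximum degree at most $d$.
Both $G$ and $G^+$ are subgraphs of $G^{r+1}$, and the parts are connected in $G^+$.
Hence $Q$ is a minor of $G^{r+1}$, and Eq.~\eqref{eq:power} gives the required bound on $\tw(Q)$.

Name the atoms greedily so that two atoms differ whenever they are within distance $\ell$ in $G$ or their parts are within distance two in $Q$.
An atom conflicts with fewer than $M$ others, so $[M]$ suffices, and the naming is faithful.
For a part $P_0$ with neighbors $P_1,P_2,\dots$ in $Q$, let $J$ be the union of $G[P_0]$ and the graphs $G[P_0\cup P_i]$, equipped with the true views.
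This is a patch, and it contains every short cycle that meets $P_0$.

Since $P_0$ is connected in $G^+$, it lies in one component of $J$.
Consistency holds for true views.
By faithfulness, a trace as in the closure condition belongs to a short cycle through $a$, and this cycle lies in $J$.
Observation holds because $G\in\cM(\hH)$.
So the patches are admissible.
Adjacent parts have complementary port labels, which makes $Q$ an assembly with $G(Q)=G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}
Draw $N+1$ molecules, and choose one of them uniformly as the test molecule.
By Theorem~\ref{thm:main}, it is covered unless it has an environment that occurs in none of the others, strictly the largest treewidth, or strictly the largest ring width.
The first event has probability $\bbE[\err^\star]$ and holds for at most $t$ of the $N+1$ choices.
Each of the other two events holds for at most one choice.
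This proves the bounds in expectation.

Next, let $\epsilon=\ln(3/\delta)/N$. We may assume $\epsilon<1$.
Consider a set of environments such that a random molecule has an environment outside it with probability greater than $t/N+\epsilon$.
This set equals $\cE(\hH)$ with probability at most $e^{-t}\delta/3$.
There are at most $2^t$ sets to consider, so $\err^\star\le t/N+\epsilon$ except with probability $\delta/3$.

Let $j$ be the largest integer with $\Pr[\tw(G)\ge j]>\epsilon$.
Except with probability $e^{-\epsilon N}=\delta/3$, the sample contains a molecule of treewidth at least $j$, and then $\Pr[\tw(G)>k]\le\epsilon$.
The same argument applies to the ring width.
Adding the three bounds completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
For a connected simple cubic graph $Z$, let $Z^\ast$ be the molecule obtained by replacing every edge by a path of $2r+2$ bonds.
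Atoms are labeled by their degrees, and all bonds have the same label.
Then $Z^\ast$ has ring width zero and the same treewidth as $Z$.
All the molecules $Z^\ast$ have the same set of environments.

\paragraph{Part 1.}
There is $\eta>0$ such that, for every large even $m$, some cubic graph $Z_m$ on $m$ vertices satisfies $|\partial X|\ge\eta|X|$ whenever $|X|\le m/2$ \citep{bollobas}.
In a parse tree of $Z_m^\ast$, take a lowest node whose subtree creates more than $m/2$ atoms of degree three.
Let $A\to R$ be its rule.
Divide the atoms into groups: one for each hyperedge of $R$, and one for the atoms created outside the subtree.
Each group contains at most $m/2$ vertices of $Z_m$, so at least $\eta m/2$ edges of $Z_m$ have their ends in different groups.
The path of each such edge contains a bond between different groups, and that bond is a node of $R$.

On the other hand, the nodes of $R$ are distinct bonds of $Z_m^\ast$.
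Their number therefore lies in $[\eta m/2,\,3(r+1)m]$.
Starting from $m=2\lfloor k/2\rfloor$ and decreasing $m$ geometrically, we obtain $\Omega(\log k)$ values for which these intervals are disjoint.
Let $\hH$ consist of the corresponding molecules.
Each needs its own rule, and the largest needs a rule with $\Omega(k)$ nodes.

\paragraph{Part 2.}
Let $p=\lfloor(k-1)/2\rfloor$.
Divide a cycle on $m=2pq$ numbered vertices into $q$ blocks of $2p$ consecutive vertices.
In each block, match the first $p$ vertices with the last $p$, always pairing $1$ with $p+1$ and $p$ with $2p$.
This gives $((p-2)!)^q$ simple cubic graphs.
Their treewidth is at most $2p+1\le k$: use as bags the blocks, each extended by the first vertex of the next block and the first vertex of the cycle.
The numbering follows a Hamiltonian path, so an isomorphism type arises at most $m3^m$ times.
For large $k$ and every $q$, we obtain $2^{\Omega(m\log k)}$ molecules $Z^\ast$, all with the same number $n=\Theta(m)$ of atoms.

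\paragraph{Part 3.}
Run the algorithm on $N$ copies of some $Z^\ast$.
By the proof of Part~1, its output misses $Z_m^\ast$ for all large $m$.
Give one such molecule probability $1/(N+1)$, and give the rest to $Z^\ast$.
Then $\err^\star=0$, and the sample consists only of $Z^\ast$ with probability $(1-\frac1{N+1})^N\ge1/e$.

\paragraph{Part 4: the molecules.}
For a permutation $\pi$ of $[u]$, define permutations $g^\pi_{ij}$ for $0\le i<j\le3$ by
\[
g^\pi_{01}=g^\pi_{02}=g^\pi_{03}=\mathrm{id},\qquad g^\pi_{12}=(1\,2\,\cdots\,u),\qquad g^\pi_{13}=(1\,2),\qquad g^\pi_{23}=\pi .
\]
The \emph{column} of $\pi$ with height $n$ has atoms $(\pi,i,x,h)$ for $0\le i\le3$, $x\in[u]$, and $h\in[n]$.
For fixed $(\pi,i,x)$, these atoms form a path in the order of $h$, called a \emph{line}.
For $i<j$ and $y=g^\pi_{ij}(x)$, we also join $(\pi,i,x,h)$ to $(\pi,j,y,h)$ and, if $h<n$, to $(\pi,j,y,h+1)$.
The two lines and these bonds form a triangulated strip, called an \emph{$ij$-ladder}, whose triangles we call \emph{faces}.
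For fixed $i,j$, the $ij$-ladders are disjoint.

For a non-empty set $I$ of permutations, the molecule $G_I$ consists of their columns in a fixed order.
For consecutive $\pi,\pi'$ and every $h$, we add a \emph{tie} between $(\pi,0,1,h)$ and $(\pi',1,1,h)$.
The atoms with a given $h$ form a connected \emph{layer} of $a=4u|I|$ atoms.
Pairs of consecutive layers give $\tw(G_I)\le8u\cdot u!$.
The ties form a matching between different columns, so they lie in no triangle, and the ring width is at most $8u$.

The \emph{class} of an atom is $(i,h\bmod3)$, and its label consists of its class and its degree, which is at most nine.
A bond inside a column is labeled by the set of the two classes of its ends.
Ties have a separate label.
By inspection, every atom $v$ of $G_I$ has the following property, and the triangle it mentions is a face.
\begin{quote}
$(\ast)$ The column bonds at $v$ have the correct labels and lead to atoms of distinct classes.
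If $v$ and two of these neighbors have the three classes of a face, then the three atoms form a triangle of column bonds.
\end{quote}
Only finitely many environments occur in the molecules $G_I$, over all $u$, $n$, and $I$.
Let $\hH$ be a finite set of these molecules that exhibits all of them.
Property $(\ast)$ depends only on the radius-one environment, so it holds throughout $\cM(\hH)$.

\paragraph{Part 4: a non-terminal for each $I$.}
Let an HRG of size $\sigma$ satisfy the stated inclusions, and take $n=2\sigma^2+2$.
In a parse tree of $G_I$, consider a lowest node whose subtree creates more than $an/2$ atoms.
Its rule has at most $\sigma$ hyperedges.
One of them, a non-terminal $A_I$, therefore creates more than $a\sigma$ and at most $an/2$ atoms.
Call these atoms the \emph{inside}, and call the bonds leaving them \emph{cut}.

There are at most $\sigma$ cut bonds.
As layers are connected, at most $\sigma$ layers meet both sides.
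Each side has more than $a\sigma$ atoms, so some layer lies wholly inside and some layer wholly outside.
We show that $A_I=A_J$ implies $I\subseteq J$.
By symmetry, the $2^{u!}-1$ non-terminals $A_I$ are then distinct, which proves the bound.

\paragraph{Part 4: exchanging the insides.}
Suppose that $A_I=A_J$.
Exchanging the two parse subtrees gives two \emph{hybrids}, both in $\cM(\hH)$.
Since every node of a hybrid has degree two, each attachment node has the same number of inside incidences in $G_I$ and in $G_J$.
This gives a bijection $e\mapsto e'$ between their cut bonds, which preserves labels.
For column bonds, it also preserves the classes of the inner and outer ends, by $(\ast)$ in a hybrid.

Let $e,f$ be cut bonds of one face of $G_I$.
They share one atom, and their other ends $p,q$ are adjacent and on the same side.
Take the hybrid that keeps this side of $G_I$.
There, $p$ is adjacent to $q$ and to the end $z$ of $e'$ on the opposite side.
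By $(\ast)$ at $p$, a column bond joins $q$ and $z$.
By $(\ast)$ at $q$, only one column bond of $q$ leads to this class, so $z$ is also an end of $f'$.
Hence $e'$ and $f'$ lie in a common face of $G_J$, with the same three classes.

\paragraph{Part 4: a parity count.}
Fix $\pi\in I$, and keep only the portion of its column from a layer wholly inside to a layer wholly outside.
For $\pi'\in J$, let $\nu_i(x,\pi',y)$ be the parity of the number of cut bonds $e$ on this portion of the line $(\pi,i,x)$ such that $e'$ lies on the line $(\pi',i,y)$.

Consider this portion of an $ij$-ladder.
Each face has zero or two cut bonds.
A cut bond on a line lies in one face of the ladder.
Any other cut bond lies in two, because the bonds within the two end layers are not cut.
The cut bonds on the two lines are therefore paired by chains of faces.
By the preceding step, the images of all the bonds of a chain lie in a single $ij$-ladder of $G_J$.
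Consequently,
\[
\nu_i(x,\pi',y)=\nu_j\bigl(g^\pi_{ij}(x),\,\pi',\,g^{\pi'}_{ij}(y)\bigr).
\]

The cases with $i=0$ show that all the $\nu_i$ equal one function $\nu$.
The permutations $g_{12}$ and $g_{13}$ generate the symmetric group, so for fixed $\pi'$, the function $\nu$ is constant on the pairs with $x=y$ and constant on the pairs with $x\ne y$.
If $\pi'\ne\pi$, the case $ij=23$ maps some pair with $x=y$ to a pair with $x\ne y$, and the two constants agree.
Since $u$ is even, $\sum_y\nu(x,\pi',y)$ is then even.

However, the line $(\pi,0,x)$ runs from the inside to the outside, so it has an odd number of cut bonds in this portion.
Their images all lie on lines of the form $(\pi',0,y)$.
Thus $\sum_{\pi'\in J}\sum_y\nu(x,\pi',y)$ is odd, and it follows that $\pi\in J$. \qed

\end{document}
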